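# Non-Stochastic Slate Bandits with Unknown Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial slate bandits in which the displayed actions interfere with one another. A learner repeatedly shows $s$ of $K$ ads and sees the loss of each ad shown. Every ad has a fixed but unknown set of at most $\Delta$ rivals, and its loss in each round is an arbitrary nondecreasing function of which rivals are shown. Let $B=\binom{s-1+\Delta}{\Delta}$.

Against an oblivious adversary, we obtain expected regret $O((\log B)^{1/4}\sqrt{sKBT})$ with respect to the best unordered slate, with no approximation factor. Thus, for fixed $s$ and $\Delta$, unknown substitution does not change the $\sqrt{KT}$ rate. For large $T$, the bound is optimal up to the factor $(\log B)^{1/4}$ in the worst case over families of allowed slates. For unrestricted ordered slates our bounds match up to a further factor $s$. If ads may also help each other, or if rivals may change over time, then $K^{(\Delta+1)/2}\sqrt T$ regret is unavoidable for fixed $\Delta<s$ and large $K$ and $T$.

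We also give high-probability bounds for competing with policies, with an extra term for the number of distinct ads a policy uses. They follow from a general theorem on learning from one-sided observations, whose loss estimator is a coupling of the learner's distribution with itself.

## 1 Introduction

In the slate problem of Kale, Reyzin and Schapire [14], a learner displays $s$ out of $K$ actions in each of $T$ rounds and observes the loss of every displayed action. An adversary chooses the losses. The learner tries to do as well as the best slate in hindsight, or as well as the best of several policies.

The motivating application is advertising, where the actions are ads and losses reflect missed clicks. The model of [14] lets the loss of an ad depend on its position, but not on the other ads on the page. In practice similar ads compete for the same click. Handling such interactions is the first open direction listed in [14].

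There are good reasons to expect this to be expensive. The learner does not know which ads interact, and there are about $K^2$ candidate pairs. If an ad can be affected jointly by $\Delta$ others, there are about $K^{\Delta+1}$ candidate effects. Nor can the learner first find the interactions and then exploit them, since the adversary may keep an interaction dormant for as long as it likes.

In this paper we show that the direction of the interaction decides the matter. Suppose that each ad can only be *harmed*, and only by a fixed unknown set of at most $\Delta$ **rivals**. Then, for fixed $s$ and $\Delta$, regret $O(\sqrt{KT})$ is achievable against an oblivious adversary, however the harm varies from round to round. The worst-case price of interaction is essentially the square root of the binomial coefficient in Bollobás's set-pairs theorem [5], which does not involve $K$. If ads can help each other, the larger power of $K$ is necessary.

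The key idea is that the learner need not identify the rivals. Showing an ad with fewer of its rivals gives a lower bound on its loss in a given slate, and lower bounds on the comparator's loss are enough. The danger is that the learner also underestimates its own loss. We therefore build estimates that are optimistic for the comparator but exact when averaged over the learner's distribution. Our first construction uses random subsets of the ads. Our second uses a coupling and works for every system of one-sided observations.

**Previous Work.** Without interaction, [14] gives $O(\sqrt{sKT\ln(K/s)})$ regret for unordered slates, and Audibert, Bubeck and Lugosi [3] removed the logarithm. For adversarial submodular rewards, the usual guarantee is against a $1-1/e$ fraction of the best slate's reward [20, 21, 22]. When every ad competes with every other, exact regret grows like $K^{s/2}\sqrt T$ for fixed $s$, already in logit-type choice models [7, 12].

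Sparse interactions on an unknown graph have been studied with stochastic rewards under the name *network interference*. Agarwal et al. [1] and Wang et al. [23] obtain $T^{2/3}$ regret there, without a sign assumption. Liu, Wei and Zimmert [17] bound the regret of general problems with fixed unknown structure and adversarial rewards by a decision-estimation coefficient, which must be evaluated separately for each problem. We know of no earlier $\sqrt{KT}$ bound on exact regret for adversarial slates with unknown interactions.

Our first algorithm combines the regularizer of [3] with random separation [6], a technique from parameterized algorithms that is also used to compute representative families [8]. Favoring some arms over others, as it does, was studied by Lattimore [15].

Our second algorithm builds on Exp4 [4]. Its complexity parameter is a maximum acyclic subgraph size, as in bandits with feedback graphs [2]. There, however, side observations are exact, whereas ours may be arbitrarily biased in one direction. Choosing an estimator by optimization appears in [16], and our concentration argument is in the spirit of implicit exploration [19].

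## 2 Statement of the problem and main results

**Notation.** A *cell* is an ad in the unordered problem, and a (position, ad) pair in the ordered problem. There are $d=K$ or $d=sK$ cells, respectively. A *slate* is a set of $s$ cells with distinct ads and, in the ordered case, distinct positions. We write $a(e)$ for the ad of cell $e$, and $A(S)$ for the set of ads in slate $S$. Throughout, $s\ge2$, $\Delta\ge1$, $K\ge s+\Delta$, and
$$B=\binom{s-1+\Delta}{\Delta}.$$
The symbol $\mathbb E_t$ denotes expectation conditioned on everything before the learner's draw in round $t$.

**Problem Statement.** The learner knows $T$, $\Delta$ and a nonempty family $\mathcal S$ of allowed slates. The problem is *unrestricted* if all slates are allowed.

In round $t$ the adversary chooses a loss $\ell_t(e,S)\in[0,1]$ for each $S\in\mathcal S$ and $e\in S$. The learner then picks $S_t\in\mathcal S$, observes $\ell_t(e,S_t)$ for $e\in S_t$, and pays $L_t(S_t)$, where $L_t(S)=\sum_{e\in S}\ell_t(e,S)$. The regret is
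$$\mathrm{Regret}_T=\sum_t L_t(S_t)-\min_{S\in\mathcal S}\sum_t L_t(S).$$
An *oblivious* adversary fixes all losses in advance. An *adaptive* one may react to earlier rounds.

The losses satisfy **$\Delta$-substitution** if every ad $j$ has a set $\Gamma_j$ of at most $\Delta$ other ads such that, for all $t$, all cells $e$, and all allowed slates $S,S'$ containing $e$,
$$A(S')\cap\Gamma_{a(e)}\subseteq A(S)\quad\Longrightarrow\quad \ell_t(e,S')\le \ell_t(e,S).\tag{1}$$
The sets $\Gamma_j$ are unknown to the learner. Rivalry need not be symmetric, and one ad may be a rival of any number of others.

For example, let the ads fall into unknown classes of at most $\Delta+1$ near-duplicates. Each user likes some of the ads and ranks them, and in each class clicks only on the highest-ranked liked ad that is shown. The loss of an ad is one minus the payment it earns. Then (1) holds for arbitrary sequences of users and of payments in $[0,1]$.

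**Competing with policies.** In this version, each of $N$ policies recommends an allowed slate at the start of every round. Regret is measured against the total loss of the best policy. We let $D\le K$ be a known bound on the number of distinct ads that any one policy recommends during the game. Competing with fixed slates is the case $N\le K^s$, $D=s$.

**Our results.** We first state the upper bounds.

**Theorem 2.1.** *Under $\Delta$-substitution, for every family $\mathcal S$, there are randomized algorithms with the following regret bounds, where $\Lambda=\ln(3N/\delta)+D\Delta\ln K$.*

| | Unordered slates | Ordered slates |
|---|---|---|
| *No policies, oblivious adversary, in expectation (Sec. 3)* | $O\big((\log B)^{1/4}\sqrt{sKBT}\big)$ | $O\big((\log B)^{1/4}s\sqrt{KBT}\big)$ |
| *$N$ policies, adaptive adversary, with probability $1-\delta$ (Sec. 4)* | $9\sqrt{sKBT\Lambda}$ | $9s\sqrt{KBT\Lambda}$ |

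The hidden constants are absolute. The next theorem shows that the factor $B$ is needed, as are both features of the assumption.

**Theorem 2.2.** *In each of the following cases, every algorithm suffers at least the stated expected regret against some oblivious adversary.*

* *(a) Unordered slates with $\Delta$-substitution, $KB\ge32s$ and $T\ge KB$: regret $\frac1{60}\sqrt{sKBT}$, for a suitable family $\mathcal S$. This family is unrestricted when $K=s+\Delta$.*
* *(b) Unrestricted ordered slates with $\Delta$-substitution, $K\ge2(s+\Delta)$, $KB\ge32$ and $T\ge(KB)^3$: regret $\frac1{60}\sqrt{KBT}$.*
* *(c) Unrestricted unordered slates with $\Delta<s$, $K\ge4s$ and $T\ge K^{3\Delta+1}$: regret $\frac1{40}\sqrt{(K/s)^{\Delta+1}T}$, under either of two relaxations. In the first, the sets $\Gamma_j$ are fixed, but $\ell_t(j,S)$ is an arbitrary function of $S\cap\Gamma_j$. In the second, (1) holds, but the sets $\Gamma_j$ may depend on $t$.*

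Our last result concerns general one-sided observations and makes no assumption on the losses. For each cell $e$, fix a family of *regions*. A region is a set of allowed slates containing $e$, and the regions of $e$ must cover all such slates.

A *certified slate* $h$ consists of a slate $S(h)$ and, for each $e\in S(h)$, a region $C_e(h)$ of $e$ that contains $S(h)$. We also allow a known display cost $g(S)\in[0,1]$, which is added to the learner's loss. The *guaranteed loss* of $h$ is
$$\bar L_t(h)=g(S(h))+\sum_{e\in S(h)}\ \max_{S'\in C_e(h)}\ell_t(e,S').$$
It equals the actual loss of $S(h)$ when, for every $e\in S(h)$, each slate in $C_e(h)$ gives a lower bound on $\ell_t(e,S(h))$.

Call a sequence $(S_1,C_1),\dots,(S_n,C_n)$ *triangular* for $e$ if each $C_i$ is a region of $e$, $S_i\in C_i$, and $S_k\notin C_i$ whenever $i<k$. Let $\tau_e$ be the greatest length of such a sequence, and let $\tau=\sum_e\tau_e$.

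**Theorem 2.3.** *Fix any $\mathcal S$ and any system of regions.*

* *(a) Suppose that $M$ experts each recommend a certified slate in every round. There is an algorithm whose total loss against an adaptive adversary exceeds the best expert's total guaranteed loss by at most $9\sqrt{s\tau T\ln(3M/\delta)}$, with probability at least $1-\delta$. An expected excess of $O(\sqrt{s\tau T\ln(3M)})$ is also achievable.*
* *(b) If $\tau\ge48s$ and $T\ge\tau^3$, there is a display cost for which every algorithm, against some oblivious adversary, has expected excess at least $\frac1{70}\sqrt{\tau T/s}$ over the guaranteed loss of the best fixed certified slate.*

So for every system with $\tau\ge48s$, the minimax regret for long horizons and worst-case display costs is $\sqrt{\tau T}$, up to a total gap of $O(s\sqrt{\ln(3M)})$. Here $M$ is the number of certified slates.

## 3 An algorithm for the slate problems with no policies

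### 3.1 Main algorithmic ideas

Before play begins, we draw random sets of ads $R_1,R_2,\dots$. Whenever the learner displays a cell $e$, it attaches a *label* $i$ such that all the other displayed ads lie in $R_i$. It then treats each pair $(e,i)$ as a separate arm.

Consider a cell $e$ of the best slate $S^\star$. Roughly one in every $B$ of the random sets contains the other ads of $S^\star$ and none of the remaining rivals of $a(e)$. Every loss observed under such a label is at most the loss of $e$ in $S^\star$. It is therefore enough to compete with the best labelled slate.

In detail, let
$$p=\frac{s-1}{s-1+\Delta},\qquad \beta=p^{s-1}(1-p)^\Delta,\qquad n=\lceil1/\beta\rceil+1.$$
We use $\lceil\ln(sT)\rceil$ consecutive blocks of $n$ sets each. The set $R_1$ contains all ads. Every other set contains each ad independently with probability $p$.

A *labelled slate* is a set $\{(e,i(e)):e\in S\}$ with $S\in\mathcal S$ and
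$$A(S)\setminus\{a(e)\}\subseteq R_{i(e)}\quad\text{for all }e\in S.$$
The *arms* are the pairs $v=(e,i)$ that occur in some labelled slate. Let $\mathcal X$ be the convex hull of the indicator vectors of labelled slates.

Later blocks are rarely needed, so we give them less weight. This avoids a factor $\sqrt{\log T}$ in the regret. For an arm $v$ whose label lies in block $k$, set
$$\eta_v=\frac1{k\sqrt T},\qquad b_v=k^4\sqrt{\frac{dnT}s},$$
and define
$$\Psi(\mathbf x)=\sum_v\Big(b_vx_v-\frac{2\sqrt{x_v}}{\eta_v}\Big).$$
The algorithm appears in Figure 1.

---

**Bandit Algorithm for Slates with Unknown Rivals**

**Initialization:** Draw the sets $R_i$.

**For** $t=1,2,\dots,T$:

1. Let $\mathbf x(t)$ minimize $F_t(\mathbf x)=\Psi(\mathbf x)+\sum_{t'<t}\hat{\boldsymbol\ell}(t')\cdot\mathbf x$ over $\mathcal X$.
2. Draw a labelled slate whose indicator vector has expectation $\mathbf x(t)$, and display the underlying slate $S_t$.
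3. For each arm $v=(e,i)$ in the labelled slate, set $\hat\ell_v(t)=\ell_t(e,S_t)/x_v(t)$. Set all other coordinates to $0$.

---

Figure 1: The algorithm for unordered and ordered slates with no policies

### 3.2 Regret analysis

The derivative of $-\sqrt{x}$ tends to $-\infty$ at $0$, so all coordinates of $\mathbf x(t)$ are positive. Let $D_\Psi$ be the Bregman divergence of $\Psi$. Optimality of $\mathbf x(t)$ gives
$$F_t(\mathbf x(t+1))\ge F_t(\mathbf x(t))+D_\Psi(\mathbf x(t+1),\mathbf x(t)).$$
Summing over $t$ shows that, for every $\mathbf u\in\mathcal X$,
$$\sum_t\hat{\boldsymbol\ell}(t)\cdot(\mathbf x(t)-\mathbf u)\le\Psi(\mathbf u)-\Psi(\mathbf x(1))+\sum_t\Big[\hat{\boldsymbol\ell}(t)\cdot(\mathbf x(t)-\mathbf x(t+1))-D_\Psi(\mathbf x(t+1),\mathbf x(t))\Big].\tag2$$

Consider one coordinate of the bracket. Write $x=x_v(t)$, $y=x_v(t+1)$ and $z=\sqrt x-\sqrt y$. The divergence in this coordinate is $z^2/(\eta_v\sqrt x)$, and $x-y\le2\sqrt x\,z$. Since $\hat\ell_v(t)\ge0$, the coordinate contributes at most
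$$2\hat\ell_v(t)\sqrt x\,z-\frac{z^2}{\eta_v\sqrt x}\le\eta_vx^{3/2}\hat\ell_v(t)^2.$$
The conditional expectation of this is at most $\eta_v\sqrt x$. Each block has at most $dn$ arms, and $\sum_vx_v(t)=s$. By Cauchy–Schwarz, the expected sum of the brackets is at most
$$T\Big(s\sum_v\eta_v^2\Big)^{1/2}\le\sqrt{2sdnT}.$$
Minimizing $\Psi$ coordinate by coordinate also gives
$$-\Psi(\mathbf x(1))\le\sum_v\frac1{\eta_v^2b_v}\le2\sqrt{sdnT}.$$

We now choose $\mathbf u$. Since the adversary is oblivious, the best slate $S^\star$ and the sets $\Gamma_j$ do not depend on the sets $R_i$. Call a label $i$ *good* for $e\in S^\star$ if $R_i$ contains $A(S^\star)\setminus\{a(e)\}$ and is disjoint from $\Gamma_{a(e)}\setminus A(S^\star)$. Each random set is good with probability at least $\beta$. Hence a block has no good label with probability at most $(1-\beta)^{n-1}\le\exp(-1)$.

Give each $e\in S^\star$ its first good label, or label $1$ if it has none. This defines a labelled slate, and we let $\mathbf u$ be its indicator vector. The label of $e$ lies in block $k$ with probability at most $\exp(1-k)$, so
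$$\mathbb E[\Psi(\mathbf u)]\le s\sqrt{dnT/s}\ \sum_{k\ge1}k^4\exp(1-k)=O(\sqrt{sdnT}).$$

It remains to relate the left side of (2) to the regret. By construction,
$$\hat{\boldsymbol\ell}(t)\cdot\mathbf x(t)=L_t(S_t).$$
Suppose that $i$ is good for $e$ and that the arm $v=(e,i)$ is played. Then $A(S_t)\setminus\{a(e)\}\subseteq R_i$, which implies $A(S_t)\cap\Gamma_{a(e)}\subseteq A(S^\star)$. By (1), $\ell_t(e,S_t)\le\ell_t(e,S^\star)$. Therefore
$$\mathbb E_t[\hat\ell_v(t)]\le\ell_t(e,S^\star).$$
A cell has no good label with probability at most $1/(sT)$, and in that case we use $\mathbb E_t[\hat\ell_v(t)]\le1$. It follows that
$$\mathbb E\sum_t\hat{\boldsymbol\ell}(t)\cdot\mathbf u\le\sum_tL_t(S^\star)+1.$$
Substituting into (2) gives $\mathbb E[\mathrm{Regret}_T]=O(\sqrt{sdnT})$.

Finally we bound $n$. Let $m=\min\{s-1,\Delta\}$. The number $B\beta$ is the largest point mass of the binomial distribution with parameters $s-1+\Delta$ and $p$, whose variance is at most $m$. By Chebyshev's inequality, some set of at most $5\sqrt m$ integers carries mass at least $3/4$. Thus $B\beta\ge3/(20\sqrt m)$. Since $B\ge\binom{2m}m\ge2^m$, we get $n=O(B\sqrt{\log B})$. Taking $d=K$ and $d=sK$ proves the first row of Theorem 2.1. ∎

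The proof uses (1) only with $S=S^\star$. Ads outside the best slate may have arbitrary losses.

### 3.3 Running time

In the unrestricted problems, a linear function can be minimized over $\mathcal X$ as follows. Enumerate the labels $i_1,\dots,i_s$ of the $s$ positions, using dummy positions in the unordered case. The ad in position $q$ must then lie in $\bigcap_{q'\ne q}R_{i_{q'}}$, and what remains is a minimum-cost assignment problem.

By the equivalence of optimization and separation [11], steps 1 and 2 take time $(B\log(sT))^{O(s)}\mathrm{poly}(K)$, with an absolute exponent on $K$. As in [14], we disregard the numerical precision of the convex programs.

Time polynomial in $s$, $K$ and $T$ is impossible unless $\mathrm{NP}=\mathrm{RP}$, even for $\Delta=3$. Given a graph of maximum degree $3$, let an ad have loss $1$ if a neighbor is shown, and loss $0$ otherwise. If an independent set of size $s$ exists, an algorithm with our regret bound displays one within polynomially many rounds with probability at least $1/2$. Finding such a set is NP-hard [10].

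## 4 Competing with a set of policies

### 4.1 A one-sided coupling lemma

To estimate the loss of a cell for one expert, we reweight observations made while following other experts. The weights need three properties:

1. For each expert, they must form an average over slates in its region.
2. Each observation must receive total weight one, so that the learner's own loss is counted correctly.
3. Their second moment must be small.

The following lemma provides all three at once.

**Lemma 4.1.** *Let $\to$ be a reflexive relation on a finite set $U$. Suppose that every sequence $v_1,\dots,v_{\kappa+1}$ of distinct elements has indices $i<k$ with $v_i\to v_k$. Then for every $r:U\to(0,\infty)$ there is $w:U\times U\to[0,\infty)$, with $w(v,v')=0$ unless $v\to v'$, such that*
$$\sum_{v'}r(v')w(v,v')=1\ \text{ for all }v,\qquad \sum_vr(v)w(v,v')=1\ \text{ for all }v',\tag3$$
*and*
$$\sum_{v,v'}r(v)r(v')w(v,v')^2\le2\kappa.\tag4$$

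*Proof.* The constraints other than (4) are feasible: take $w(v,v)=1/r(v)$ and all other entries zero. Let $w$ minimize the left side of (4) subject to these constraints, and let $Q$ be the minimum.

The constraints are linear, so the Karush–Kuhn–Tucker conditions hold. After rescaling the multipliers, they give functions $\varphi,\psi:U\to\mathbb R$ with
$$w(v,v')=\max\{\psi(v')-\varphi(v),\,0\}\qquad\text{whenever }v\to v'.$$
Put $\theta(v)=\max\{\psi(v)-\varphi(v),0\}$, $z_v=r(v)\theta(v)$ and $Z=\sum_vz_v$. By (3),
$$Q=\sum_{v,v'}r(v)r(v')w(v,v')\big(\psi(v')-\varphi(v)\big)=\sum_vr(v)\big(\psi(v)-\varphi(v)\big)\le Z.$$

Order the elements with $\theta(v)>0$ by increasing $\varphi(v)+\psi(v)$, breaking ties arbitrarily. Form a graph $G$ on them by joining $v$ and $v'$ when $v$ precedes $v'$ and $v\to v'$. By hypothesis, $G$ has no independent set of size $\kappa+1$. For every such edge, the choice of order gives
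$$w(v,v')\ge\psi(v')-\varphi(v)\ge\frac{\theta(v)+\theta(v')}2\ge\sqrt{\theta(v)\theta(v')}.$$
Also $w(v,v)=\theta(v)$. Hence
$$Q\ge\sum_vz_v^2+\sum_{\{v,v'\}\in E(G)}z_vz_{v'}.$$

The Motzkin–Straus theorem [18] states that, for nonnegative weights on a graph with independence number at most $\kappa$,
$$\sum_vz_v^2+2\sum_{\{v,v'\}\in E(G)}z_vz_{v'}\ge\frac{Z^2}\kappa.$$
Thus $Z\ge Q\ge Z^2/(2\kappa)$, and so $Q\le Z\le2\kappa$. ∎

### 4.2 General regions

We now prove Theorem 2.3(a). In a given round, identify each expert $h$ with the certified slate it recommends. Let $H_e$ be the set of experts whose slate contains $e$. On $H_e$, write $h\to h'$ if $S(h')\in C_e(h)$.

This relation is reflexive. A sequence of experts with no forward pair $h_i\to h_k$ yields a triangular sequence for $e$. Hence Lemma 4.1 applies with $\kappa=\tau_e$. The algorithm appears in Figure 2.

---

**Bandit Algorithm for Certified Slates with Experts**

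**Initialization:** Set $W_1(h)=1$ for all $h$, $V=(s+1)(1+2\tau)$, and $\eta=\sqrt{2\ln(3M/\delta)/(VT)}$.

**For** $t=1,2,\dots,T$:

1. Obtain the recommendations. Let $r_t(h)=W_t(h)/W_t$, where $W_t=\sum_hW_t(h)$.
2. For each cell $e$, compute the weights $w_e$ of Lemma 4.1 on $H_e$, with $r=r_t$.
3. Draw $h_t$ from $r_t$ and display $S_t=S(h_t)$.
4. For each $h$, set $\lambda_t(h)=g(S(h))+\sum_{e\in S(h)\cap S_t}w_e(h,h_t)\,\ell_t(e,S_t)$.
5. Set $W_{t+1}(h)=W_t(h)/(1+\eta\lambda_t(h))$.

---

Figure 2: The algorithm for general regions

Let $m_t$ be the learner's conditional expected loss in round $t$, including the display cost. We need three facts.

First, by the first identity in (3), the expected contribution of cell $e$ to $\lambda_t(h)$ is an average of values $\ell_t(e,S')$ with $S'\in C_e(h)$. Therefore
$$\mathbb E_t[\lambda_t(h)]\le\bar L_t(h).\tag5$$
Second, the other identity in (3) gives $\sum_hr_t(h)\lambda_t(h)=\sum_hr_t(h)g(S(h))+L_t(S_t)$. Therefore
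$$\mathbb E_t\Big[\sum_hr_t(h)\lambda_t(h)\Big]=m_t.\tag6$$
Third, $\lambda_t(h)$ is a sum of at most $s+1$ terms. Cauchy–Schwarz and (4) give
$$\mathbb E_t\Big[\sum_hr_t(h)\lambda_t(h)^2\Big]\le(s+1)\Big(1+\sum_e\sum_{h,h'\in H_e}r_t(h)r_t(h')w_e(h,h')^2\Big)\le V.\tag7$$

For $y\ge0$ we have $1/(1+y)\le1-y+y^2$. So (6) and (7) imply
$$\mathbb E_t[W_{t+1}]\le W_t\exp(-\eta m_t+\eta^2V).$$
Apply Markov's inequality to the corresponding supermartingale. Since $W_1=M$, with probability at least $1-\delta/3$,
$$\ln W_{T+1}\le-\eta\sum_tm_t+\eta^2VT+\ln(3M/\delta).$$

By (5), the running products of $(1+\eta\lambda_t(h))\exp(-\eta\bar L_t(h))$ form a supermartingale for each $h$. Markov's inequality and a union bound show that, with probability at least $1-\delta/3$, every $h$ satisfies
$$\ln W_{T+1}\ge\ln W_{T+1}(h)\ge-\eta\sum_t\bar L_t(h)-\ln(3M/\delta).$$

By the Azuma–Hoeffding inequality, with probability at least $1-\delta/3$, the learner's loss exceeds $\sum_tm_t$ by at most $(s+1)\sqrt{T\ln(3/\delta)/2}$. When all three events hold, its excess over the best guaranteed loss is at most
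$$\eta VT+\frac{2\ln(3M/\delta)}\eta+(s+1)\sqrt{\frac{T\ln(3/\delta)}2}.\tag8$$

Each cell of an allowed slate has $\tau_e\ge1$, so $\tau\ge s$ and $(s+1)^2\le V\le6s\tau$. With our choice of $\eta$, (8) is at most
$$3.54\sqrt{VT\ln(3M/\delta)}\le9\sqrt{s\tau T\ln(3M/\delta)}.$$
For a fixed $\eta$, (8) holds at every confidence level. Taking $\eta=\sqrt{2\ln(3M)/(VT)}$ and integrating the tail gives the bound in expectation. ∎

Any upper bound on $\tau$ may be used in place of $\tau$ in both the algorithm and its guarantee.

### 4.3 Unknown rivals with $N$ policies

Take $g=0$. For each cell $e$ and each set $X$ of at most $\Delta$ ads, define the region
$$C_{e,X}=\{S\in\mathcal S:\ e\in S,\ A(S)\cap X=\emptyset\}.$$
We use the skew form of Bollobás's theorem, due to Frankl [9] and Kalai [13]:

> If sets $X_1,\dots,X_n$ of size at most $x$ and $Y_1,\dots,Y_n$ of size at most $y$ satisfy $X_i\cap Y_i=\emptyset$ for all $i$, and $X_i\cap Y_k\neq\emptyset$ for all $i<k$, then $n\le\binom{x+y}x$.

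A triangular sequence $(S_i,C_{e,X_i})$ gives such a system with $Y_i=A(S_i)\setminus\{a(e)\}$. Hence $\tau_e\le B$ and $\tau\le dB$.

Enlarging a rival set preserves (1), so we may assume that each has exactly $\Delta$ elements. An expert consists of a policy and a list of $D$ sets of $\Delta$ ads. The $k$-th set is a guess at the rivals of the $k$-th distinct ad that the policy recommends, with ties broken by index. There are $M\le NK^{D\Delta}$ experts.

When its policy recommends $S$, the expert certifies each $e\in S$ with the region $C_{e,X}$, where $X$ consists of the guessed rivals of $a(e)$ outside $A(S)$. If all its guesses are correct, then by (1) its guaranteed loss equals the policy's loss in every round. Theorem 2.3(a) now gives regret at most $9\sqrt{sdBT\Lambda}$. This proves the second row of Theorem 2.1. ∎

This algorithm keeps a weight for every expert, so its running time is exponential in $D\Delta$.

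Other models only require a new bound on $\tau_e$. We give two examples.

- **Topics and positions.** Let each cell carry at most $q$ known tags. Let its loss be a nondecreasing function of which of $\Delta$ fixed unknown tags occur on the other displayed cells. The same argument, applied to sets of tags, gives $\tau_e\le\binom{q(s-1)+\Delta}\Delta$. With topics as tags, an ad may have arbitrarily many rivals. With each cell as its own tag, the harm may depend on where a rival is placed.
- **Interactions of either sign.** Let a region prescribe which members of a $\Delta$-set are displayed. Its indicator is a polynomial of degree at most $\Delta$ in the indicators of the other $K-1$ ads. The regions in a triangular sequence have linearly independent indicators, so $\tau_e\le\sum_{i\le\Delta}\binom{K-1}i\le K^\Delta$. For fixed $s$ and $\Delta$, this gives regret $O(K^{(\Delta+1)/2}\sqrt{T\log K})$ against the best slate. Thus the exponent of $K$ for the first relaxation in Theorem 2.2(c) is exact.

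## 5 Lower bounds

### 5.1 A testing lemma

All our constructions use the following variant of the change-of-measure argument in [4]. It allows for slates that are informative but expensive.

**Lemma 5.1.** *Let $16\le\nu\le T$, $\varepsilon=\frac1{10}\sqrt{\nu/T}$ and $\gamma>0$. Let $P_0,\dots,P_n$ be distributions over loss functions, with a comparator for each $i\ge1$. Divide the slates into a nonempty class of ordinary slates and a class of costly slates. Each ordinary slate "tests" at most $n/\nu$ of the indices $1,\dots,n$, and each costly slate tests all of them. Suppose that for each $i\ge1$ and each slate $S$:*

1. *The relative entropy between the feedback from $S$ under $P_0$ and under $P_i$ is at most $6\varepsilon^2$. It is zero if $S$ does not test $i$.*
2. *Under $P_i$, the expected loss of $S$ minus that of comparator $i$ is nonnegative. It is at least $\gamma$ if $S$ does not test $i$, and at least $\nu\gamma$ if $S$ is costly.*

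*Then for every algorithm there is an $i$ such that, with losses drawn independently from $P_i$, the expected regret to comparator $i$ is at least $\gamma T/4$.*

*Proof.* Let $G_i$ be the event that the algorithm plays at most $T/\nu$ costly slates and tests $i$ in more than $T/2$ rounds. Outside $G_i$, the gaps in condition 2 sum to at least $\gamma T/2$ over the slates played. So it suffices to find an $i$ with $P_i(G_i)\le1/2$.

Modify the algorithm so that, when it is about to exceed $T/\nu$ costly plays, it switches permanently to a fixed ordinary slate. Let $T_i$ count the rounds in which the modified algorithm tests $i$. Then $P_i(G_i)\le P_i(T_i>T/2)$, and $\frac1n\sum_iT_i\le2T/\nu$ always holds.

By the chain rule, the relative entropy between its histories under $P_0$ and $P_i$ is at most $6\varepsilon^2\,\mathbb E_{P_0}[T_i]$. The inequalities of Markov, Pinsker and Jensen give
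$$\frac1n\sum_iP_i(T_i>T/2)\le\frac4\nu+\sqrt{\frac{6\varepsilon^2T}\nu}\le\frac14+\sqrt{0.06}<\frac12.\qquad∎$$

Below we specify means $\mu(e,S)$ and set
$$\ell_t(e,S)=\mathbf 1[\xi_{t,e}\le\mu(e,S)],$$
where $\xi_{t,e}$ is uniform on $(0,1]$ and is drawn afresh in each round. Inequalities between the means of a cell then hold for its realized losses as well.

In each construction, the feedback under $P_0$ and $P_i$ differs only through one Bernoulli variable. Its two means lie in $[1/4,3/4]$ and differ by at most $\varepsilon$. The relative entropy is then at most $16\varepsilon^2/3$, as condition 1 requires. By averaging, a lower bound for random losses also holds for some fixed loss sequence.

### 5.2 Proof of Theorem 2.2

**(a)** Form $\lfloor K/(s+\Delta)\rfloor$ disjoint groups of $s+\Delta$ ads, and allow the slates that lie inside one group. Since $\binom{s+\Delta}s=(s+\Delta)B/s$, the number $n$ of allowed slates lies between $KB/(2s)$ and $KB/s$. Use the same $\xi_{t,e}$ for all cells.

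Under $P_0$ all means are $1/2$. There is one alternative for each allowed slate $S^\star$, which is also its comparator. In it, the rivals of each ad in $S^\star$ are the $\Delta$ remaining ads of the group, and the ad's mean drops to $1/2-\varepsilon$ when no rival is shown. This satisfies (1).

The drop occurs only on the slate $S^\star$, so each slate tests one alternative. No slate is costly. Lemma 5.1 with $\nu=n$ and $\gamma=s\varepsilon$ gives regret at least
$$\frac s{40}\sqrt{nT}\ge\frac1{60}\sqrt{sKBT}.$$

**(b)** Set aside a pool of $s-1+\Delta$ ads, and call the others candidates. There are at least $K/2$ candidates. Under $P_0$, a candidate in position $1$ has mean $1/2$, and a pool ad in any other position has mean $0$. All remaining cells have mean $1$, and slates containing such a cell are costly.

An alternative is a pair $(j,\Gamma)$, where $j$ is a candidate and $\Gamma$ is a set of $\Delta$ pool ads. It lowers the mean of $j$ in position $1$ by $\varepsilon$ whenever no ad of $\Gamma$ is shown. This satisfies (1). Its comparator shows $j$ first, followed by the pool ads outside $\Gamma$.

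The number $n$ of alternatives lies between $KB/2$ and $KB$. An ordinary slate shows one candidate and omits exactly $\Delta$ pool ads, so it tests one alternative. Take $\nu=n$ and $\gamma=\varepsilon$. Costly slates have gap at least $1/2$, and $\nu\gamma\le1/10$ because $T\ge n^3$. The lemma gives regret at least
$$\frac1{40}\sqrt{nT}\ge\frac1{60}\sqrt{KBT}.$$

**(c)** Let the $\xi_{t,j}$ be independent across ads, and let all means under $P_0$ be $1/2$. An alternative is a pair $(j,\Gamma)$, where $\Gamma$ is a set of $\Delta$ ads other than $j$. It lowers the mean of $j$ by $\varepsilon$ when *all* of $\Gamma$ is shown. Its comparator is any slate containing $\Gamma\cup\{j\}$.

Each slate tests $s\binom{s-1}\Delta$ of the $K\binom{K-1}\Delta$ alternatives, and none is costly. We may therefore take $\gamma=\varepsilon$ and
$$\nu=\prod_{i=0}^\Delta\frac{K-i}{s-i},\qquad\text{so that}\qquad16\le(K/s)^{\Delta+1}\le\nu\le K^{\Delta+1}.$$
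The lemma gives the claim for the first relaxation.

For the second relaxation, we imitate these distributions with changing rivals. Let $Z=\binom{K-1}\Delta$. The condition $T\ge K^{3\Delta+1}$ gives $Z\varepsilon\le1/10$. In each round, every ad $j$ independently draws a uniformly random set $\Gamma'$ of $\Delta$ other ads, and uses the mean
$$\frac12-\varepsilon\binom{s-1}\Delta+Z\varepsilon\,\mathbf 1[\Gamma'\subseteq S].$$
Under alternative $(j,\Gamma)$, ad $j$ omits the last term whenever it draws $\Gamma'=\Gamma$.

These means lie in $[0,1]$ and satisfy (1) within each round. Averaging over $\Gamma'$ recovers exactly the means of the first construction, and the losses remain independent across ads. So the feedback distributions and expected losses are the same, and the same bound follows. ∎

### 5.3 Proof of Theorem 2.3(b)

Fix a longest triangular sequence for each cell. Mark each cell independently with probability $1/s$. Keep a pair $(S,C)$ from the sequence of $e$ if $e$ is the only marked cell of $S$. Each pair is kept with probability
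$$\frac1s\Big(1-\frac1s\Big)^{s-1}\ge\frac1{3s}.$$
Fix a marking that keeps $n\ge\tau/(3s)\ge16$ pairs.

The kept slates are distinct. Within one sequence this follows from triangularity, and slates kept from different sequences have different marked cells. Number the kept pairs $(S_1,C_1),\dots,(S_n,C_n)$, preserving the order within each sequence, and let $e_i$ be the marked cell of $S_i$. Under $P_0$, set
$$\mu(e_i,S_i)=\frac12+\frac i{4n},\qquad g(S_i)=\frac14-\frac i{4n}.$$
All other means are $0$, and all other slates have display cost $1$. Every kept slate then has expected loss $3/4$.

Take $\nu=n$. Alternative $i$ lowers $\mu(e_i,S_i)$ by $\varepsilon$, which is at most $1/(4n)$ because $T\ge n^3$. Its comparator is $S_i$, certified with $C_i$ at $e_i$ and with any regions containing $S_i$ at the other cells.

We check that this comparator's guaranteed loss under $P_i$ equals its actual loss. Its other cells are unmarked, so their losses vanish on every slate. The cell $e_i$ has positive mean only on slates $S_k$ with $e_k=e_i$. Such a slate lies in $C_i$ only if $k\le i$, and then
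$$\mu(e_i,S_k)\le\mu(e_i,S_i)$$
holds even after the reduction by $\varepsilon$.

Slate $S_i$ tests only $i$, the other slates test nothing, and no slate is costly. Lemma 5.1 with $\gamma=\varepsilon$ gives an expected excess of at least
$$\frac1{40}\sqrt{nT}\ge\frac1{70}\sqrt{\tau T/s}.\qquad∎$$

## 6 Conclusions and Future Work

For fixed $s$ and $\Delta$, a learner facing an oblivious adversary can compete with the best slate at the rate $\sqrt{KT}$ when each ad has at most $\Delta$ fixed unknown rivals. The worst-case cost of these interactions is governed by $\binom{s-1+\Delta}\Delta$. More generally, the lengths of triangular sequences govern learning from one-sided observations.

Two questions remain. The first is the exact dependence on $s$ and $\Delta$ in the unrestricted problems. For ordered slates our bounds differ by a factor $O(s(\log B)^{1/4})$. For unordered slates, our matching lower bound restricts the allowed slates unless $K=s+\Delta$.

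The second concerns policies that range over all ads. When $D=K$, our bound is linear in $K$, up to logarithms, for every fixed $s$ and $\Delta$. We do not know whether the term $D\Delta\ln K$ can be avoided.
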